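# Sliding Neurons Reveal the Training Set: Exact Data Reconstruction from Wide Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples can often be extracted from the weights of a neural network. Proofs that this is possible have been confined to special settings, such as one-dimensional inputs or an attacker who knows the initialization. In this work, we show that the final weights alone determine the training inputs of a sufficiently wide ReLU network with at least two hidden layers. The result holds in every dimension, for arbitrary labels, and for every dataset without parallel inputs. Gradient Flow traps about $\sqrt m$ of the $m$ first-layer neurons on the hyperplane orthogonal to each training input, while every other hyperplane contains far fewer. Counting neurons therefore recovers the inputs exactly, up to sign, with no false positives. An approximate version holds for Gradient Descent and SGD. For smooth activations we prove the opposite: a secret initialization limits reconstruction, however wide the network is.

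## 1 Introduction

Neural networks are routinely published while their training data are kept private, so it matters how much of the data the weights contain. Haim et al. [1] reconstructed training images from trained ReLU classifiers by solving the KKT equations of margin maximization. The theory behind such attacks is much less complete. Smorodinsky et al. [2] prove that part of a *univariate* dataset can be recovered from a two-layer network. Refael et al. [3] show that, without prior knowledge, the KKT equations admit infinitely many datasets far from the true one. Loo et al. [4] recover the whole dataset, but at *infinite width* and from a *known initialization*.

The last hypothesis is substantial. The weights of a wide network move very little, so an unknown initialization looks like a large random mask. In experiments, hiding it weakens privacy audits [5] and can defeat reconstruction [6]. This leaves a basic question:

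*Do the final weights of a finite ReLU network, trained from a secret random initialization, determine its training inputs?*

Our approach comes from a study of optimization. Wang and Ma [7] describe the whole trajectory of a two-layer network trained on two distinct inputs. During a long stage, their negative neurons are exactly orthogonal to the positive input, because the vector field points toward that activation boundary from both sides. Such *sliding* erases one coordinate of a neuron's initialization and replaces it with a linear equation satisfied by a training input.

**In this work**, we use this mechanism to answer the question affirmatively for wide deep networks. Under Gradient Flow (GF), we obtain **exact reconstruction** from the first layer alone. At polynomial width, this recovers every input whose margin is at most logarithmic. As the width grows, it recovers the entire dataset. We then prove **approximate reconstruction** under Gradient Descent (GD) and SGD. Finally, we prove an **impossibility result for smooth activations**, which identifies the kink of ReLU as the cause.

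## 2 Other Related Works

Reconstruction guarantees are known for kernel and random-feature models, where the feature map is fixed and known [8, 9]. They are also known for an attacker who observes a gradient [10]. Our attacker sees one checkpoint of a network whose layers are all trained.

Neurons of shallow univariate networks are known to place their kinks at data points [11, 12], and small initialization can align neurons with activation boundaries [13]. Sliding itself is classical [14]. Nonsmooth flows can have several solutions [15], and our results hold for all of them.

Our estimates adapt the sparse perturbation argument of [16], Gaussian conditioning as in [17], and Hadamard-power eigenvalue bounds as in [18]. The impossibility proof uses a Gaussian change of variables in the spirit of [19].

## 3 Preliminaries

**Basic Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $[m]=\{1,\dots,m\}$. Unless stated otherwise, constants $C$ depend only on the depth.

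### 3.1 Binary Classification with Deep ReLU Networks

Let $\sigma(z)=\max\{z,0\}$. The network has $L\ge2$ hidden layers of width $m$, in the NTK parameterization [17]:
$$
z^1=Bx,\qquad z^{l+1}=\sqrt{2/m}\,W^{l+1}\sigma(z^l),\qquad f(x;\theta)=m^{-1/2}\langle a,\sigma(z^L)\rangle .
$$
The rows $b_1,\dots,b_m\in\mathbb R^d$ of $B$ are called *neurons*. All entries of $\theta=(B,W^2,\dots,W^L,a)$ are initialized independently from $\mathcal N(0,1)$, and all are trained. The loss and the residuals are
$$
\mathcal L(\theta)=\frac1n\sum_{j=1}^n\log\big(1+e^{-y_jf(x_j;\theta)}\big),\qquad r_j=\frac{y_j}{n\,(1+e^{y_jf(x_j;\theta)})}.
$$

### 3.2 Training Algorithms

**Gradient Flow** is any absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential.

**GD and SGD** take steps $\theta\leftarrow\theta+\eta\sum_jw_jr_j\nabla f(x_j;\theta)$, with any convention $\sigma'(0)\in[0,1]$. The batch weights satisfy $w_j\ge0$ and $\sum_jw_j=n$. Each step takes time $\eta$, and we interpolate linearly. A run on $[0,N]$ is *$\varepsilon$-fine* if
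$$
\eta\le\varepsilon^2,\qquad \Big|\int_s^t(w_j-1)\Big|\le\varepsilon^2\quad\text{for all }j\text{ and }0\le s<t\le N.
$$
This includes GD with $\eta\le\varepsilon^2$, and reshuffled SGD with equal batches and $2n\eta\le\varepsilon^2$. We regard GF as the case $\eta=0$, $w_j\equiv1$.

### 3.3 General Training Data

**Assumption 3.1.** We have $d\ge2$, $x_j\in\mathbb S^{d-1}$ and $y_j\in\{\pm1\}$. The number $N\ge\max\{n,d\}$ satisfies $|\langle x_i,x_j\rangle|\le1-1/N$ for $i\ne j$.

**Remark 3.2.** Every set of pairwise nonparallel unit inputs satisfies this for all large $N$. A hyperplane determines its normal only up to sign. If the inputs carry a bias coordinate, $x=(u,1)/\|(u,1)\|$, it determines $u$ completely.

## 4 Characterization of the Leakage

For $x\in\mathbb S^{d-1}$, the attacker computes from the weights at time $T$ the count
$$
H_\varepsilon(x)=\#\{k\in[m]:|\langle b_k(T),x\rangle|\le\varepsilon/\sqrt m\}.
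$$
We call $x_i$ *exposed* at time $T$ if $y_if(x_i;\theta(T))\le\log N$.

### 4.1 A Brief Overview

Let $\zeta_{kj}$ be the signal backpropagated from example $j$ to neuron $k$. Near $x_i^\perp$, the rescaled preactivation $\sqrt m\langle b_k,x_i\rangle$ has the one-sided velocities
$$
v^-=\sum_{j\ne i,\ j\text{ active}}r_j\zeta_{kj}\langle x_i,x_j\rangle,\qquad v^+=v^-+r_i\zeta_{ki}.
$$
As in [7], the neuron slides when $v^+<0\le v^-$.

With one hidden layer, $\zeta_{kj}=a_k$ for every $j$, so sliding imposes a condition on the data. With two or more, $\zeta_k$ is close to a nondegenerate Gaussian vector. A non-negligible fraction of neurons then passes the test on every dataset. Since neurons travel about $m^{-1/2}$, about $\sqrt m$ of them are caught.

### 4.2 Exact Reconstruction under Gradient Flow

**Theorem 4.1 (Exact Reconstruction).** There is $C_1=C_1(L)$ such that, under Assumption 3.1 and $m\ge N^{C_1}$, the following holds with probability at least $1-1/m$. For every GF solution and all $T\in[1,N]$ outside a set of measure at most $m^{-1/50}$:

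**(S1)** Every exposed input satisfies $H_0(x_i)\ge m^{0.49}$.

**(S2)** Every unit vector $x\notin\{\pm x_1,\dots,\pm x_n\}$ satisfies $H_0(x)\le m^{0.45}$.

**Corollary 4.2 (The Whole Dataset).** Fix a dataset of pairwise nonparallel unit inputs. Draw $T$ independently of the run, from a bounded density with compact support in $[1,\infty)$. With probability tending to one as $m\to\infty$,
$$
\{x\in\mathbb S^{d-1}:H_0(x)\ge m^{0.47}\}=\{\pm x_1,\dots,\pm x_n\}.
$$

**What the attacker needs.** The attack uses only $B(T)$. It does not need the initialization, the other layers, the labels, $n$ or $T$. Statement (S2) holds for all $x$ simultaneously, so even a near copy of a training input fails the test.

The proofs of (S1) and (S2) are in Appendices B and C, respectively.

### 4.3 Reconstruction under GD and SGD

**Theorem 4.3 (Discrete Training).** There are $C_1,C_2$ depending only on $L$ such that, under Assumption 3.1 and $m\ge N^{C_1}$, the following holds with probability at least $1-1/m$. For every $\varepsilon\in[m^{-1/20},(N\log m)^{-C_2}]$, every $\varepsilon$-fine run and every $T\in[1,N]$:

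**(S1)** Every exposed input satisfies $H_{\varepsilon/2}(x_i)\ge\sqrt{\varepsilon m}$.

**(S2)** If $H_{2\varepsilon}(x)\ge\sqrt{\varepsilon m}$, then $x$ is within $m^{-0.4}$ of some $\pm x_j$.

**Robustness.** We take $C_1$ large enough that the range of $\varepsilon$ is nonempty. No stopping times are excluded here. The gap between the two tolerances also lets the test $H_\varepsilon$ survive rounding each neuron by $\varepsilon/(2\sqrt m)$.

Appendices B and C also prove this theorem.

### 4.4 Smooth Activations Hide the Data

**Theorem 4.4 (Impossibility).** Replace ReLU by a $C^2$ activation with bounded first and second derivatives. Let $x_1$ be uniform on $\mathbb S^{d-1}$, and fix the other inputs and all labels. There is $C=C(L,\sigma)$ such that, for $m\ge\max\{d,CT^2\}$ and $\rho\in(0,1)$, every estimator $\hat x\in\mathbb S^{d-1}$ based on the GF weights $\theta(T)$ satisfies
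$$
\mathbb P\Big(\min_\pm\|\hat x\pm x_1\|\le\rho\Big)\le\frac{e^{C(1+T)}}{(d-1)\log(1/\rho)}+Ce^{-m/2}.
$$

**The role of the kink.** This attacker may know every layer and all the other examples. Even so, exact recovery has probability at most $Ce^{-m/2}$. For fixed $T$, recovery to constant accuracy has probability $O(1/d)$, uniformly over large widths. The proof is in Appendix D.

## 5 Discussion and Comparison

**Comparison with [2, 3].** These works study KKT points. The guarantees in [2] are partial reconstruction in dimension one and membership inference in high dimension. Theorem 4.1 gives both exact reconstruction and a membership test, with no relation between $n$ and $d$ and no convergence assumption. In exchange, it requires a wide network. It is consistent with [3], because it uses a trace left by the trajectory rather than the KKT equations.

**Comparison with [4, 8, 9].** We work with the trained finite network and do not know its initialization. To our knowledge, this is the first exact reconstruction guarantee in that setting for general data. Linearized analyses treat the neurons that change activation as an error term. Here those neurons carry the training set.

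**Cost of the attack.** Testing one candidate takes $O(md)$ operations. Appendix C shows that each hyperplane accepted in Corollary 4.2 is spanned by neurons, so enumeration takes $m^d\operatorname{poly}(d)$ arithmetic operations. This is polynomial only for fixed $d$.

## 6 Conclusion and Future Work

Sliding writes the training inputs into the first layer of a wide deep ReLU network, even when the initialization is secret. We have not given an efficient search in high dimension, and our polynomial width bound is far from practical sizes. Improving either, and treating feature-learning parameterizations, are natural next problems.

---

# Appendix

## A Proof Preparation

We write $A\lesssim A'$, or $A=\tilde O(A')$, for $|A|\le C(N\log m)^CA'$. Only finitely many such factors occur, and none depends on $C_1$ or $C_2$. We choose $C_2$ large, and then $C_1$ so large that each factor is at most $m^{0.001}$.

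Put $V^l=\sqrt{2/m}\,W^l$ and $b_k^0=b_k(0)$. Let $D^l_j$ be the diagonal matrix of *gates* for input $x_j$. Its entries are $1$ where $z^l_j>0$, are $0$ where $z_j^l<0$, and may lie in $[0,1]$ elsewhere. Define the backward signals
$$
\xi_j^L=a,\qquad \xi_j^{l-1}=(V^l)^\top D_j^l\xi_j^l .
$$
Backpropagation gives $\nabla_{b_k}f(x_j)=m^{-1/2}(D_j^1)_{kk}\,\xi^1_{j,k}\,x_j$.

**Lemma A.1 (Initialization).** On an enlarged probability space there are vectors $\omega_k\in\mathbb R^n$ and a random matrix $Q\succeq0$ such that the pairs $(b_k^0,\omega_k)$ are i.i.d. standard Gaussian. With probability at least $1-m^{-2}$, the following hold at initialization.

1. $\|B\|,\|W^l\|,\|a\|\le3\sqrt m$, $\ \max_k\|b_k^0\|\lesssim1$, and $|f(x_j)|\le C\sqrt{\log m}$.
2. $\|\xi_j^l\|_\infty\lesssim1$, and $z_j^l$ has $\tilde O(m^{2/3})$ entries of modulus at most $m^{-1/3}$.
3. For $l\ge2$, let $A_j^l=V^lD_j^{l-1}V^{l-1}\cdots D_j^2V^2$. Every submatrix of $A_j^l$ with at most $s$ rows and $s$ columns has norm $\tilde O(\sqrt{s/m})$.
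4. $\lambda_{\min}(Q)\gtrsim1$ and $\|Q\|\le2n$. The vectors $\zeta_k=Q^{1/2}\omega_k$ satisfy $\sum_{k,j}(\xi^1_{j,k}-\zeta_{kj})^2\lesssim1$.

*Proof.* **Step I. Items 1–3.** The norm bounds are standard Gaussian estimates. Bernstein's inequality, applied layer by layer, gives $\|\sigma(z_j^l)\|^2=\frac m2(1+\tilde O(m^{-1/2}))$. Given the lower layers, each $z_j^l$ therefore has i.i.d. Gaussian entries of variance close to one. This gives the count in item 2.

Given all weights except $a$, the output and each entry of $\xi_j^l$ are centered Gaussians of variance at most $C$. This completes items 1 and 2.

For unit vectors $u,v$, given the layers below $l$, the variable $\langle v,A_j^lu\rangle$ is centered Gaussian with variance at most $C/m$. Taking $1/4$-nets on all supports of size $s$ gives at most $(9m)^{2s}$ pairs $(u,v)$. A union bound proves item 3.

**Step II. Gaussian approximation.** Fix $l\ge2$, and let $\Pi$ project onto the span of the vectors $\sigma(z_j^{l-1})$, $j\in[n]$. Let $\mathcal F_l$ be generated by $W^l\Pi$ and all weights other than $W^l$. All gates, and the vectors $q_j=\sqrt{2/m}\,D_j^l\xi_j^l$, are $\mathcal F_l$-measurable.

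Take an independent copy $W'$ of $W^l$. Then $\tilde W=W^l(I-\Pi)+W'\Pi$ is standard Gaussian and independent of $\mathcal F_l$. Set $\tilde\xi_j^{l-1}=\tilde W^\top q_j$. Given $\mathcal F_l$, the vectors $(\tilde\xi^{l-1}_{j,k})_{j\in[n]}$, $k\in[m]$, are i.i.d. centered Gaussian with covariance $Q^{l-1}_{ij}=\langle q_i,q_j\rangle$. Moreover,
$$
\xi_j^{l-1}-\tilde\xi_j^{l-1}=\Pi(W^l-W')^\top q_j=Ea,
$$
where $E$ is independent of $a$, has rank at most $n$, and has norm at most $C$ with overwhelming probability. The difference therefore has norm $\tilde O(1)$.

Take $Q=Q^1$ and $\zeta_{kj}=\tilde\xi^1_{j,k}$. Since $B$ is $\mathcal F_2$-measurable, we can write $\zeta_k=Q^{1/2}\omega_k$ with $\omega_k$ as claimed.

**Step III. Nondegeneracy.** Put $\tilde\xi_j^L=a$ and $Q^L=\mathbf 1\mathbf 1^\top$. In the formula for $Q^{l-1}$, replace $\xi^l$ by $\tilde\xi^l$ and apply Bernstein's inequality conditionally. Entrywise,
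$$
Q^{l-1}=G^l\circ Q^l+\tilde O(m^{-1/2}),\qquad G^l_{ij}=\tfrac2m\operatorname{tr}(D_i^lD_j^l),
$$
where $\circ$ is the Hadamard product. Since $G^l_{ii}=1+\tilde O(m^{-1/2})$, every $Q^l$ has diagonal $1+\tilde O(m^{-1/2})$. In particular, $\|Q\|\le2n$.

Let $R_{ij}$ be the cosine of the angle between $\sigma(z_i^1)$ and $\sigma(z_j^1)$. Concentration gives, up to errors $\tilde O(m^{-1/2})$,
$$
G^2_{ij}=\tfrac12+\tfrac1\pi\arcsin R_{ij},\qquad R_{ij}=\kappa(\langle x_i,x_j\rangle),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.
$$
Convexity gives $\kappa(t)\le(1+t)/2$, so $0\le R_{ij}\le1-1/(3N)$ for $i\ne j$. Let $p$ be the least odd integer above $3N\log(2n)$. Diagonal dominance gives $R^{\circ p}\succeq I/2$.

The Taylor coefficients of $\arcsin$ are nonnegative, and the $p$-th is at least $p^{-2}$. Hence $\lambda_{\min}(G^2)\gtrsim1$. Schur's product theorem gives $G^2\circ Q^2\succeq\lambda_{\min}(G^2)\operatorname{diag}(Q^2)$, which proves item 4. ∎

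Choose $1\le M\lesssim1$ with $\mathbb P(\sqrt{2n}\|\omega_1\|>M)\le m^{-3}$. From now on we assume Lemma A.1 and $\max_k\|\zeta_k\|\le M$. Let $\underline t$ be the last grid time not exceeding $t$, with $\underline t=t$ for GF. Note that $\sum_jw_j|r_j|\le1$.

**Lemma A.2 (First-layer Dynamics).** On $[0,N]$, each $f(x_j;\theta(t))$ is $C$-Lipschitz in $t$. For almost every $t$,
$$
\sqrt m\,\dot b_k(t)=\sum_jw_j(t)\,r_j(\underline t)\,(g_{kj}\zeta_{kj}+\delta_{kj})\,x_j,\qquad g_{kj}\in[0,1],\quad|\delta_{kj}|\le e_k(t).\tag{1}
$$
Here $g_{kj}=1$ if $\langle b_k(\underline t),x_j\rangle>0$, and $g_{kj}=\delta_{kj}=0$ if it is negative. The functions $e_k$ are measurable, and
$$
\sum_{k\in\mathcal K}e_k(t)^2\lesssim m^{1/3}\qquad\text{whenever }|\mathcal K|\le m^{2/3}.\tag{2}
$$

*Proof.* While all layer norms are at most $4\sqrt m$, every backpropagated gradient of $f$ has norm at most $C$. Thus $\|\theta(t)-\theta(0)\|\le CN$, the layer bounds persist, and the Lipschitz claim follows.

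Fix an input and a time, and mark current quantities with hats. We have $\|\hat V^l-V^l\|\lesssim m^{-1/2}$ and, by forward induction, $\|\hat z^l-z^l\|\lesssim1$. A gate can change only if its preactivation began within $m^{-1/3}$ of zero or moved by more than $m^{-1/3}$. So $\hat D^l-D^l$ has $\tilde O(m^{2/3})$ nonzero entries. Next,
$$
\hat\xi^{l-1}-\xi^{l-1}=(V^l)^\top D^l(\hat\xi^l-\xi^l)+(V^l)^\top(\hat D^l-D^l)\hat\xi^l+(\hat V^l-V^l)^\top\hat D^l\hat\xi^l .
$$
The last term and $\hat\xi^L-\xi^L$ have norm $\tilde O(1)$. Downward induction with Lemma A.1(2) shows that $\hat\xi^l-\xi^l$ and $(\hat D^l-D^l)\hat\xi^l$ have norm $\tilde O(m^{1/3})$. Unrolling the recursion gives
$$
\hat\xi^1-\xi^1=\sum_{l=2}^L(A^l)^\top(\hat D^l-D^l)\hat\xi^l+\tilde O(1),
$$
with the error measured in Euclidean norm. By Lemma A.1(3), the restriction to $\mathcal K$ has norm $\tilde O(m^{-1/6}m^{1/3})=\tilde O(m^{1/6})$. Together with Lemma A.1(4), this proves (1) and (2) for backpropagated gradients.

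Locally, $f(x_j;\cdot)$ is a continuous selection of the polynomials obtained by freezing admissible gates. Its Clarke subgradients are therefore convex combinations of backpropagated gradients, and (1) and (2) survive such combinations. Finally, take $e_k(t)$ to be the least bound for which (1) has a representation. This is lower semicontinuous in the state, batch weights and velocity, hence measurable. ∎

Call neuron $k$ *regular* if $\int_0^Ne_k^2\le m^{-1/9}$. Applying (2) to subsets of the offending neurons gives
$$
\#\{k\text{ irregular}\}\lesssim m^{4/9},\qquad \#\{k:e_k(t)>m^{-1/18}\}\lesssim m^{4/9}\quad\text{for a.e. }t.\tag{3}
$$
Every regular neuron satisfies
$$
\int_0^Ne_k\lesssim m^{-1/18},\qquad \|b_k(t)-b_k^0\|\le h:=N(M+1)/\sqrt m .\tag{4}
$$

The sets in which we count neurons depend on $Q$ and on the run, so we need a uniform counting bound.

**Lemma A.3 (Uniform Counting).** Let $\{E_\pi\}$ be a family of subsets of $\mathbb R^{d+n}$ with $\tilde O(1)$ real parameters $\pi$. Suppose membership is decided by $\tilde O(1)$ arithmetic operations and comparisons. With probability at least $1-m^{-3}$, for all $\pi$,
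$$
\tfrac12m\,\mathbb P(E_\pi)-\tilde O(1)\le\#\{k:(b_k^0,\omega_k)\in E_\pi\}\le2m\,\mathbb P(E_\pi)+\tilde O(1).
$$

*Proof.* A family with $p$ parameters and a membership test of length $t$ has VC dimension $v=O(pt)$ [20]. The relative VC inequalities [21] state that, with probability $1-\delta$, the true and empirical measures satisfy
$$
|P-P_m|\le C\sqrt{\max\{P,P_m\}\,(v\log m+\log(1/\delta))/m}
$$
throughout the family. The arithmetic–geometric mean inequality gives the claim. ∎

We use this lemma for $O(n)$ families, always including $Q^{1/2}$ among the parameters. All our exceptional events together have probability at most $1/m$. As a first application, uniformly over orthonormal $x,u$ and $s,s'>0$,
$$
\#\{k:|\langle b_k^0,x\rangle|\le s\}\lesssim1+ms,\qquad \#\{k:|\langle b_k^0,x\rangle|\le s,\ |\langle b_k^0,u\rangle|\le s'\}\lesssim1+mss'.\tag{5}
$$
Thus only $\tilde O(1)$ regular neurons ever visit any given subspace of codimension two. By Assumption 3.1, only $\tilde O(1)$ neurons start within $h$ of two different hyperplanes $x_j^\perp$. Call a neuron *good* if it is regular and is not one of the latter.

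## B Proofs that Training Inputs Capture Neurons

Fix $T\in[1,N]$ and an exposed input $x_i$. Then $|r_i(T)|\ge1/(2N^2)$. Choose a deterministic $\mu\in(0,1]$ with $\mu\gtrsim1$ and $\mu^2\le\lambda_{\min}(Q)/n$. For a large constant $C_0$, set
$$
\gamma=\frac{\mu}{2N^2},\qquad\tau=\frac{\gamma}{C_0M},\qquad\nu=\frac{\gamma\tau}{100M}.
$$
All three are $\gtrsim1$, so we may assume $\eta\le\nu$. We drop the index $k$ and write $Z(t)=\sqrt m\langle b(t),x_i\rangle$.

**Step I. Selecting the neurons.** Let $b^\perp$ be the projection of $b^0$ onto $x_i^\perp$. For $j\ne i$, put
$$
g_j=\mathbb I\{\langle b^\perp,x_j\rangle>0\},\qquad c_j=r_j(T)\langle x_i,x_j\rangle g_j,
$$
and let $c_i=0$. Then $\|c\|_1\le1$. We first impose a quantitative sliding condition:
$$
\gamma\|c\|_1\le\langle c,\zeta\rangle\le2\gamma\|c\|_1,\qquad y_i\zeta_i\le-4\mu,\qquad\|\zeta\|\le M.\tag{6}
$$

Given $b^\perp$, this has probability $\gtrsim1$. Indeed, for $c\ne0$ the pair $(\langle c,\zeta\rangle/\|c\|_1,-y_i\zeta_i)$ is centered Gaussian with covariance between $\mu^2I$ and $2nI$. Its density is therefore $\gtrsim1$ on $[\gamma,2\gamma]\times[4\mu,5\mu]$. For $c=0$ only the second coordinate matters. The condition $\|\zeta\|\le M$ costs at most $m^{-3}$.

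We also need the neuron to be near the boundary shortly before $T$. Split $[0,T-\tau]$ into $P=\lceil N/\nu\rceil$ equal blocks $[t_p,t_{p+1}]$. Define
$$
\lambda_{pj}=\int_{t_p}^{t_{p+1}}w_j(t)r_j(\underline t)\,dt,\qquad\alpha_p=\sum_{j\ne i}\lambda_{pj}\langle x_i,x_j\rangle g_j\zeta_j,\qquad\beta_p=\lambda_{pi}\zeta_i .
$$
Under (6), $\beta_p\le0$, because $r_i$ always has the sign of $y_i$.

Start from $Y_P=\gamma\tau/2$ and go backward. Put $Y_p=Y_{p+1}-\alpha_p$ if this number is nonpositive, and $Y_p=Y_{p+1}-\alpha_p-\beta_p$ otherwise. Then
$$
Y_{p+1}=Y_p+\alpha_p+\beta_p\,\mathbb I\{Y_p>0\}.
$$
Our second condition is
$$
|Z(0)-Y_0|\le\gamma\tau/8.\tag{7}
$$

Treat $Q$, $r(T)$ and $(\lambda_{pj})$ as fixed parameters. Then $Z(0)\sim\mathcal N(0,m)$ is independent of $(b^\perp,\zeta)$, and $|Y_0|\le NM+\gamma\tau/2$. So (6) and (7) hold together with probability $\gtrsim m^{-1/2}$.

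Lemma A.3 applies uniformly in these parameters, including their realized values. With (3), it gives $\gtrsim\sqrt m$ good neurons satisfying (6) and (7). Each starts within $h$ of $x_i^\perp$, and hence farther than $h$ from every other $x_j^\perp$. Its gates for $j\ne i$ therefore equal $g_j$ throughout the run.

**Step II. Reaching the boundary.** Fix such a neuron, and let $\iota=2\nu M+\int_0^Ne\le\gamma\tau/40$. This bounds the increments of $Y$ and the variation of $Z$ over any interval of length $2\nu$.

By (1), the increment of $Z$ on block $p$ lies in $[\alpha_p+\beta_p,\alpha_p]$, up to the error $E_p=\int_{t_p}^{t_{p+1}}e$. Up to the same error, it equals $\alpha_p+\beta_p$ if $Z(t_p)>\iota$ and equals $\alpha_p$ if $Z(t_p)<-\iota$.

Put $\Delta_p=Z(t_p)-Y_p$, and suppose $\Delta_p>\iota$. If $Y_p\le0$, then $Y$ takes the largest possible increment. If $Y_p>0$, then $Z(t_p)>\iota$ and the two increments agree up to $E_p$. In both cases $-\iota\le\Delta_{p+1}\le\Delta_p+E_p$. The case $\Delta_p<-\iota$ is symmetric. Hence, in all cases,
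$$
|\Delta_{p+1}|\le\max\{|\Delta_p|+E_p,\ 3\iota\}.
$$
It follows from (4) and (7) that
$$
\gamma\tau/4\le Z(T-\tau)\le3\gamma\tau/4.\tag{8}
$$

**Step III. Exact sliding.** The quantity $\log|r_j|$ is 1-Lipschitz in the output. So on $[T-\tau,T]$ we have $|r_j(\underline t)/r_j(T)-1|\le C\tau$. Also, (6) gives $\langle c,\zeta\rangle+r_i(T)\zeta_i\le-2\gamma$. For GF and large $C_0$, equation (1) now yields, almost everywhere on this window,
$$
\dot Z\le-\gamma+e\quad\text{where }Z>0,\qquad\dot Z\ge\|c\|_1(\gamma/2-2e)\quad\text{where }Z<0.\tag{9}
$$
By (4), (8) and (9), $Z$ has a zero in the window. Suppose that
$$
e^*(T):=\sup_{0\le s<T}\frac1{T-s}\int_s^Te\le\gamma/4.
$$
If $Z(T)\ne0$, integrating (9) from the last zero of $Z$ contradicts the sign of $Z(T)$. Hence $Z(T)=0$.

The one-sided maximal inequality gives $|\{T:e^*(T)>\gamma/4\}|\le(4/\gamma)\int e$. For a regular neuron, this is $\tilde O(m^{-1/18})$. By (5), only $\tilde O(\sqrt m)$ neurons start within $h$ of some $x_j^\perp$, and they include all neurons selected for any $i$ and $T$.

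By Markov's inequality, at most $m^{0.47}$ of these regular neurons have $e^*(T)>\gamma/4$, except on a set of times of measure $\tilde O(m^{4/9-0.47})\le m^{-1/50}$. At all other times, at least $m^{0.49}$ selected neurons lie on $x_i^\perp$. This proves Theorem 4.1 (S1).

**Step IV. Fine runs.** Integrate (1) over an interval $(s,t)\subset[T-\tau,T]$ on which $Z$ has a fixed sign. The first incomplete step costs $O(\eta M)$. Replacing each $\int_s^tw_j$ by $t-s$ costs $O(\varepsilon^2M)$, and the terms $\delta_{kj}$ cost at most $\int e$. The computation behind (9) gives
$$
Z(t)-Z(s)\le-\gamma(t-s)+E\quad\text{if }Z>0,\qquad Z(t)-Z(s)\ge-E\quad\text{if }Z<0,
$$
where $E\lesssim\varepsilon^2+m^{-1/18}$. Our range of $\varepsilon$ ensures $E\le\min\{\varepsilon/2,\gamma\tau/8\}$.

By (8), $Z$ again has a zero in the window, and then $|Z(T)|\le E$. Thus $H_{\varepsilon/2}(x_i)\gtrsim\sqrt m$. For large $C_2$, this proves Theorem 4.3 (S1). ∎

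## C Proofs that Other Hyperplanes Contain Few Neurons

### C.1 Proof of Theorem 4.1 (S2)

The idea is that neurons which share a hyperplane for a positive amount of time must have related velocities.

**Step I. Differentiating the hyperplane.** For $\mathcal K\subset[m]$, let $\mathcal T_{\mathcal K}$ be the set of times at which $\{b_k\}_{k\in\mathcal K}$ fails to span $\mathbb R^d$. Discard the isolated points of all these sets, which are countable. Also discard the null set of times at which differentiability, (1) or (3) fails.

Fix a remaining time $T$ and a unit vector $x\notin\{\pm x_j\}$. Let $\mathcal K=\{k:b_k(T)\perp x\}$. If these neurons do not span $x^\perp$, then (3) and (5) give $|\mathcal K|\lesssim m^{4/9}$.

Otherwise, choose $d-1$ independent ones. Their unit normal $x(t)$, with $x(T)=x$, is differentiable at $T$. Along a sequence in $\mathcal T_{\mathcal K}\setminus\{T\}$ converging to $T$, all neurons of $\mathcal K$ are orthogonal to $x(t)$. Write $\sqrt m\,\dot x(T)=\vartheta u$, with $\vartheta\ge0$ and a unit vector $u\perp x$. Differentiating gives
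$$
\sqrt m\langle\dot b_k(T),x\rangle+\vartheta\langle b_k(T),u\rangle=0\qquad(k\in\mathcal K).\tag{10}
$$

**Step II. Removing exceptional neurons.** Put $\epsilon_0=m^{-1/18}$. Remove from $\mathcal K$ the neurons that

- are not good, or have $e_k(T)>\epsilon_0$;
- visit one of the subspaces $x^\perp\cap x_j^\perp$ at some time; or
- satisfy $b_k^0\perp x$.

Almost surely, the last group has at most $d-1$ members for every $x$. By (3) and (5), we have removed $\tilde O(m^{4/9})$ neurons in total.

A remaining neuron has no zero preactivation on the training set at time $T$. Define
$$
c_j=r_j(T)\langle x_j,x\rangle\,\mathbb I\{\langle b_k(T),x_j\rangle>0\}.
$$
We claim that $c\ne0$. Otherwise, the neuron is strictly inactive on every input not orthogonal to $x$. On the maximal interval ending at $T$ with this property, $\langle b_k,x\rangle$ is constant, hence zero. At the left endpoint, either $t=0$ or the neuron lies in some $x^\perp\cap x_j^\perp$. Both cases were removed.

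**Step III. Anti-concentration.** By (1), (4) and (10),
$$
|\langle b_k^0,x\rangle|\le h,\qquad|\langle c,\zeta_k\rangle+\vartheta\langle b_k^0,u\rangle|\le\epsilon_0\|c\|_1+\vartheta h.\tag{11}
$$
If $\|c\|_1<\epsilon_0\vartheta$, then $|\langle b_k^0,u\rangle|\lesssim\epsilon_0$. By (5), there are $\tilde O(mh\epsilon_0)=\tilde O(m^{4/9})$ such neurons.

Otherwise, the last bound in (11) is at most $2\epsilon_0\|c\|_1$, because $h\le\epsilon_0^2$. The gates of a good neuron differ from its initial gates in at most one entry. Fix one of these $n+1$ possibilities. Then $c$ is a function of $b_k^0$ and the parameters $x,r(T)$.

For fixed parameters and given $b_k^0$, the Gaussian $\langle c,\zeta_k\rangle$ has standard deviation $\gtrsim\|c\|_1>0$. The resulting event therefore has probability $\tilde O(h\epsilon_0)$. Lemma A.3, applied uniformly in $x,u,\vartheta,r(T)$ and $Q$, again gives $\tilde O(m^{4/9})$ neurons. Thus $|\mathcal K|\le m^{0.45}$. ∎

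*Proof of Corollary 4.2.* Take $N=m^{1/C_1}$. Lemmas A.1 and A.2 give $|f(x_i;\theta(T))|\le C\sqrt{\log m}+CT$, which is below $\log N$ for large $m$. So every input is exposed. The probability that $T$ is exceptional tends to zero. ∎

### C.2 Proof of Theorem 4.3 (S2)

Let $x$ be farther than $m^{-0.4}$ from every $\pm x_j$. A regular neuron counted by $H_{2\varepsilon}(x)$ has $|\langle b_k^0,x\rangle|\le2h$.

Suppose it also starts within $h$ of some $x_j^\perp$. Then $|\langle b_k^0,u\rangle|\le Chm^{0.4}$, where $u\perp x$ is a unit vector in the span of $x$ and $x_j$. By (5), there are $\tilde O(m^{0.4})$ such neurons.

The other regular neurons have constant gates. With $\lambda_j=\int_0^Tw_j(t)r_j(\underline t)\,dt$, define
$$
\Psi(b,\zeta)=b+m^{-1/2}\sum_j\lambda_j\zeta_j\,\mathbb I\{\langle b,x_j\rangle>0\}\,x_j .
$$
By (1) and (4), $\|b_k(T)-\Psi(b_k^0,\zeta_k)\|\le\varepsilon/\sqrt m$. Hence $(b_k^0,\zeta_k)$ lies in the set defined by
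$$
\min_j|\langle b,x_j\rangle|>h,\qquad\|\Psi-b\|\le h,\qquad\|b\|\le1/h,\qquad|\langle\Psi,x\rangle|\le3\varepsilon/\sqrt m .
$$

Fix $\zeta$. On this set, $\Psi$ is a translation within each activation region and keeps each point in its region. It is therefore injective and preserves volume. It changes the Gaussian density by a factor of at most $e^2$, and its image lies in a slab of width $6\varepsilon/\sqrt m$. So the set has probability $O(\varepsilon/\sqrt m)$.

Lemma A.3 and (3) give $H_{2\varepsilon}(x)\lesssim\varepsilon\sqrt m+m^{4/9}\lesssim\varepsilon\sqrt m$. For large $C_2$, this is less than $\sqrt{\varepsilon m}$. ∎

## D Proof of Theorem 4.4

In this section, $C$ may also depend on $\sigma$, and $D^l=\operatorname{diag}(\sigma'(z^l))$.

**Step I. A Hessian bound.** Let $\Omega_s$ be the set where all layer norms are at most $s\sqrt m$. On $\Omega_5$ we have $\|z^l\|,\|\xi^l\|\le C\sqrt m$ and $\|\nabla f\|\le C$. The Jacobians $K^l=\partial z^l/\partial\theta$ have spectral norm at most $C$.

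The Hessian of $f$ is a sum of $2L$ terms. Differentiating an activation twice gives
$$
m^{-1/2}(K^l)^\top\operatorname{diag}\big(\xi^l\circ\sigma''(z^l)\big)K^l,
$$
which has Frobenius norm at most $C$. In a direction $\Delta$, the remaining terms are the quadratic forms
$$
\frac{2\sqrt2}{m}\big\langle D^l\xi^l,\ \Delta_{W^l}D^{l-1}K^{l-1}\Delta\big\rangle\qquad\text{and}\qquad\frac2{\sqrt m}\big\langle\Delta_a,\ D^LK^L\Delta\big\rangle .
$$
Each has rank at most $2m$ and spectral norm at most $C/\sqrt m$. Hence $\|\nabla^2f\|_F\le C$, and so $\|\nabla^2\mathcal L\|_F\le C$ on $\Omega_5$.

**Step II. An entropy bound.** Choose a smooth cutoff $\chi$ that equals one on $\Omega_4$, vanishes outside $\Omega_5$, and has $\|\nabla\chi\|\le C$. Let $\Phi_t$ be the flow of $v=-\chi\nabla\mathcal L$. Then $\|v\|\le C$ and $\|\nabla v\|_F\le C$ everywhere.

Since $m\ge CT^2$, this flow agrees with GF up to time $T$ whenever $\theta(0)\in\Omega_3$. That event has probability at least $1-Ce^{-m/2}$.

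Let $J_t=\nabla\Phi_t$. Grönwall's inequality gives $\|J_t-I\|_F\le e^{Ct}-1$. Let $\mathsf G$ be the standard Gaussian law. A change of variables and Gaussian integration by parts give
$$
\mathrm{KL}\big((\Phi_T)_\#\mathsf G\,\|\,\mathsf G\big)=\mathbb E\Big[\tfrac12\|\Phi_T(\theta)-\theta\|^2+\operatorname{tr}(J_T-I)-\log\det J_T\Big].
$$
Moreover,
$$
\frac{d}{dt}\big[\operatorname{tr}(J_t-I)-\log\det J_t\big]=\operatorname{tr}\big(\nabla v(\Phi_t)(J_t-I)\big)\le C(e^{Ct}-1).
$$
Thus the divergence is at most $\Lambda=C^2T^2/2+e^{CT}$, for every dataset.

**Step III. Estimation.** Compare the joint law of $(x_1,\Phi_T(\theta(0)))$ with the product of the uniform law and $\mathsf G$. Their divergence is at most $\Lambda$.

Under the product law, the estimator is independent of $x_1$. It then succeeds with probability at most $\rho^{d-1}$, which bounds the measure of two spherical caps of radius $\rho$. If $p$ is its success probability under the joint law, the data-processing inequality gives
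$$
p\,(d-1)\log(1/\rho)\le\Lambda+\log2 .
$$
Adding the probability that $\theta(0)\notin\Omega_3$ and enlarging $C$ completes the proof. ∎
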